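\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\W}{\mathcal W}
\newcommand{\Hp}{\mathcal H^{\psi}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Maximal Estimates and Almost Sure Convergence for Stochastic Interpolation Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saini and Singh bounded the mean square error of the $n$-th stochastic interpolation neural network operator (SINNO) by the mean square modulus of continuity of the process. We extend their inequality to the largest error over all $n\ge N$, and prove that the new bound has the exact order for every modulus $\psi$ and at every interior point. It follows that SINNOs converge almost surely for all processes with modulus at most $\psi$ if and only if $\sum_n\psi(n^{-2})<\infty$. The critical H\"older exponent is thus $1/2$, half of the threshold for continuity of paths. For random fields on $[0,1]^d$ the critical exponent varies from point to point, and we express it through the uniform Diophantine exponent of the point.
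\end{abstract}

\section{Introduction}
Networks with one sigmoidal hidden layer are dense in spaces of continuous functions \cite{Cy}. Neural network operators, which go back to Cardaliaguet and Euvrard \cite{CE}, turn this fact into explicit formulas. Costarelli \cite{Co} used the ramp function to obtain operators that interpolate, and Qian and Yu \cite{QY} did the same for a class $\mathcal A(m)$ of sigmoidal functions. Multivariate versions appear in \cite{WYG}.

Saini and Singh \cite{SS} took the samples of a second-order process $X$ as coefficients. On $[0,1]$, their \emph{stochastic interpolation neural network operators} (SINNOs) are
\[
\Sn(X,t)=\sum_{k=0}^n X_{k/n}\,\varphi_{\mathcal A(m)}\bigl(2m(nt-k)\bigr),
\]
and their main result \cite[Theorem 3.6]{SS} is
\begin{equation}\label{eq:SS}
\E|\Sn(X,t)-X_t|^2\le \W(X,1/n),\qquad \W(X,h):=\sup_{|s-u|\le h}\E|X_s-X_u|^2 .
\end{equation}
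This concerns one grid at a time. To follow a single realization while the grid is refined, one needs a supremum over $n$ inside the expectation. Almost sure convergence is asserted for all second-order processes in \cite[Theorem 3.10]{SS}, but the argument deduces summability of probabilities from convergence in probability. We shall see that the assertion fails even for stationary processes that satisfy a mean square H\"older condition.

\medskip
Suppose that $\W(X,h)\le\psi(h)$. Two known arguments give almost sure convergence. Summing \eqref{eq:SS} over $n$ requires $\sum_n\psi(1/n)<\infty$. Passing to a continuous modification requires $\sum_n\sqrt{\psi(n^{-2})}<\infty$, and Hahn and Klass \cite{HK} showed that this condition for continuity cannot be weakened when $\sqrt\psi$ is concave. For $\psi(h)=h^\alpha$, both arguments need $\alpha>1$.

Boundedness of processes under increment conditions has a general theory, based on entropy \cite{Pi} and on majorizing measures \cite{Ta,Be}. We borrow two devices from it: chaining for upper bounds, and sums of peaks at a random point for lower bounds. The theory leaves the geometry of the index set to be worked out. Here that set consists of the fractions $k/n$ adjacent to $t$, and its geometry is arithmetic. A related problem, almost everywhere convergence of the translates $f(x+t_n)$, is studied in \cite{PR}.

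\medskip
In this paper we describe that geometry at all scales, for processes and for random fields on $[0,1]^d$. We first prove a maximal inequality that contains \eqref{eq:SS}, with its constant, as a special case (Theorem~\ref{thm:max}). Our main result, Theorem~\ref{thm:exact}, gives the exact order of
\[
\sup_{X:\ \W(X,\cdot)\le\psi}\ \E\sup_{n\ge N}|\Sn(X,t)-X_t|^2 .
\]
We also obtain a necessary and sufficient condition for almost sure convergence at a prescribed rate (Theorem~\ref{thm:as}). For $d=1$, the condition for convergence is $\sum_n\psi(n^{-2})<\infty$. When it fails, one stationary process gives divergence at every interior point (Theorem~\ref{thm:stat}). In dimension $d$, the critical H\"older exponent at $t$ is
\[
\min\Bigl\{\frac d{d+1},\ \frac{1+\widehat\nu(t)}{1+2\widehat\nu(t)}\Bigr\},
\]
where $\widehat\nu(t)$ is the uniform exponent of simultaneous rational approximation to $t$ (Theorem~\ref{thm:crit}). For $d\ge2$ the lower bounds use two mild hypotheses, ($\Psi_2$) and (P) below.

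\section{Preliminaries}
Let $\mathcal T=[0,1]^d$; other cubes reduce to this one by scaling. A \emph{second-order field} is a family $(X_t)_{t\in\mathcal T}$ of real random variables in $L^2(\Omega,\mathcal F,\PP)$, whose norm we denote by $\|\cdot\|_2$. For a vector $x$, we write $|x|$ for its maximum norm and $\|x\|$ for its distance to the nearest integer vector. The modulus $\W$ is defined as in \eqref{eq:SS}. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\begin{definition}
The class $\mathcal A(m)$, $m>0$, consists of the non-decreasing functions $\eta$ that equal $0$ on $(-\infty,-m]$ and $1$ on $[m,\infty)$. For such $\eta$, put
\[
\varphi_{\mathcal A(m)}(y)=\eta(y+m)-\eta(y-m),\qquad \phi(y)=\varphi_{\mathcal A(m)}(2my),\qquad \Phi(y_1,\dots,y_d)=\prod_{j=1}^d\phi(y_j).
\]
The SINNOs on $\mathcal T$ are
\[
\Sn(X,t)=\sum_{k\in\{0,\dots,n\}^d}X_{k/n}\,\Phi(nt-k).
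\]
\end{definition}

The function $\phi$ vanishes outside $(-1,1)$, is non-decreasing on $[-1,0]$ and non-increasing on $[0,1]$, and satisfies $\phi(y)+\phi(y-1)=1$ on $[0,1]$. Hence $\Sn(X,t)$ is a convex combination of the $X_{k/n}$ with $|nt-k|<1$. For $t\in\mathcal T$, every $k\in\Z^d$ with $|nt-k|<1$ lies in $\{0,\dots,n\}^d$.

\begin{definition}
A \emph{majorant} is a continuous non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies one of the following:
\begin{enumerate}
\item[($\Psi_1$)] $d=1$ and $\sqrt\psi$ is concave;
\item[($\Psi_2$)] $\psi(h)/h^\gamma$ is non-increasing for some $\gamma<2$.
\end{enumerate}
The class $\Hp$ consists of all second-order fields, on any probability space, with $\W(X,h)\le\psi(h)$ for all $h$.
\end{definition}

In both cases $\psi(2h)\le4\psi(h)$. Our upper bounds hold for all $\eta\in\mathcal A(m)$ and $t\in\mathcal T$. For the lower bounds we assume
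\begin{enumerate}
\item[(P)] $t\in(0,1)^d$ and, if $d\ge2$, then $0<\eta<1$ on $(-m,m)$.
\end{enumerate}

\begin{remark}
In the setting of \cite{SS}, where $d=1$, condition (P) allows every $\eta$. Condition ($\Psi_1$) costs nothing either. Indeed, if $X$ is mean square continuous, then $\sqrt{\W(X,\cdot)}$ is subadditive, so it is within a factor $2$ of its least concave majorant. For $d\ge2$, the ramp and $B$-spline sigmoidal functions of \cite{SS} satisfy the requirement in (P).
\end{remark}

\begin{definition}[Arithmetic characteristics of a point]
For $t\in\mathcal T$, an integer $N\ge1$ and $\eps>0$, let
\[
b_N(\eps)=\#\{(q,k)\in\Z\times\Z^d:\ |q|\le\eps N,\ |qt-k|\le\eps\},\qquad
K_N(\eps)=\min\Bigl\{\eps^{-d},\frac N{b_N(\eps)}\Bigr\},
\]
\[
\mu_N=\min_{q\in\Z,\ q\ge1}\max\{q/N,\|qt\|\},\qquad \sigma_N=\min\{N^{-1/d},\mu_N\}.
\]
Let $J_N\ge0$ be the integer with $\sigma_N/2<2^{-J_N}\le\sigma_N$, and set
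\begin{equation}\label{eq:Gamma}
\Gamma_N=\Gamma_N(\psi,t)=\Biggl(\sum_{j=0}^{J_N}\sqrt{K_N(2^{-j})\,\psi(2^{-j}/N)}\Biggr)^{2}.
\end{equation}
\end{definition}

These quantities come from the lattice
\[
\Lambda_N=\{(n/N,\,nt-k):\ n\in\Z,\ k\in\Z^d\}\subset\R\times\R^d .
\]
It has determinant $1/N$, it has $b_N(\eps)$ points in $[-\eps,\eps]^{d+1}$, and its shortest nonzero vector has length $\mu_N$. For $x=(x_0,y)$ in $D=[1,2)\times(-1,1)^d$, put $z(x)=y/x_0$. Then
\[
z(n/N,\,nt-k)=N(t-k/n).
\]
So $z(\Lambda_N\cap D)$ is a rescaled copy of the set of nodes adjacent to $t$ on the grids with $N\le n<2N$.

We use Hermite's theorem that every lattice in $\R^{d+1}$ has a basis for which the product of the lengths is at most $C_d$ times the determinant (see, e.g., \cite[Section 1]{LLL}). Fix such a basis $u_1,\dots,u_{d+1}$ of $\Lambda_N$, ordered so that the lengths $\lambda_i=|u_i|$ are non-decreasing. Let $A$ be the matrix with columns $u_i/\lambda_i$. Its entries are bounded and $|\det A|\ge c$, so $A$ and $A^{-1}$ have norms at most $C$. Since $A^{-1}\Lambda_N=\lambda_1\Z\times\dots\times\lambda_{d+1}\Z$, we obtain
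\begin{equation}\label{eq:basis}
\prod_{i=1}^{d+1}\lambda_i\asymp\frac1N,\qquad c\lambda_1\le\mu_N\le\lambda_1,\qquad b_N(\eps)\asymp\prod_{i=1}^{d+1}\max\{1,\eps/\lambda_i\},
\end{equation}
with constants depending only on $d$.

\begin{lemma}\label{lem:K}
With constants depending only on $d$:
\begin{enumerate}
\item[\textnormal{(K1)}] $1/K_N(\eps)\asymp M(\eps):=\eps^d+\lambda_{d+1}\prod_{i=1}^d\max\{\lambda_i,\eps\}$ for $0<\eps\le1$; in particular, $K_N(\eps/2)\asymp K_N(\eps)$;
\item[\textnormal{(K2)}] $K_N(\sigma_N)\asymp K_N(2^{-J_N})\asymp N$;
\item[\textnormal{(K3)}] $K_N(2^{-j})\le C\,2^{j-l}K_N(2^{-l})$ for $0\le j\le l\le J_N$;
\item[\textnormal{(K4)}] if $d=1$, then $\sigma_N=1/N$ and $K_N(2^{-j})\asymp2^j$ for $0\le j\le J_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:basis}, $b_N(\eps)/N\asymp\prod_{i\le d+1}\max\{\lambda_i,\eps\}$. For $\eps\le\lambda_{d+1}$ this product is the second term of $M(\eps)$. For $\lambda_{d+1}<\eps\le1$ both are at most $\eps^d$. This proves (K1). Since $\sigma_N\le\lambda_1$, we have $M(\sigma_N)=\sigma_N^d+\prod_{i\le d+1}\lambda_i\asymp1/N$, which gives (K2).

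Next, for $\sigma_N/2\le\eps\le1$,
\[
M(\eps)\asymp\eps^d+\eps\,\lambda_{d+1}\prod_{i=2}^d\max\{\lambda_i,\eps\}.
\]
This is an equality if $\eps\ge\lambda_1$. If $\eps<\lambda_1$, the second term of $M$ has order $1/N$, and the definition of $\sigma_N$ gives $\eps\ge c\lambda_1$ or $\eps^d\ge c/N$; either suffices. The right side divided by $\eps$ is non-decreasing, and (K3) follows.

Finally, let $d=1$. Then $\sigma_N=1/N$ because $\mu_N\ge1/N$. For $\eps\le1$ we have $b_N(\eps)\le3(2\eps N+1)$, which gives (K4).
\end{proof}

The next lemma is the main step towards the lower bounds. It shows that the nodes with a definite weight are well spread at all scales simultaneously.

\begin{lemma}[A well spread random node]\label{lem:spread}
Assume \textnormal{(P)}. There are $c,C,N_0>0$, depending only on $d,t,\eta$, such that for every $N\ge N_0$ there is a random pair $(n,k)\in\Z\times\Z^d$ with the following properties. With $\zeta=N(t-k/n)$, we always have
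\[
N\le n<2N,\qquad \Phi(nt-k)\ge c,\qquad c\le|\zeta|\le1,
\]
and
\begin{equation}\label{eq:spread}
\PP(|\zeta-z|\le\eps)\le C/K_N(\eps)\qquad(z\in\R^d,\ 0<\eps\le1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a box of lattice points with large weights.}
Let $G=\Z t+\Z^d$. There are a finite set $V\subset G$ spanning $\R^d$ and numbers $\rho,c_0>0$ such that
\begin{equation}\label{eq:V}
\Phi(y)\ge c_0\ \text{ and }\ |y|\ge c_0\qquad\text{whenever } y\in G,\ \operatorname{dist}(y,V)\le\rho .
\end{equation}
For $d\ge2$, take $V=\{t-e:e\in\{0,1\}^d\}$ and note that $\Phi$ is bounded away from $0$ on compact subsets of $(-1,1)^d$. For $d=1$, choose $v_0\in\{t,t-1\}$ with $\phi(v_0)\ge1/2$. If $t$ is rational, then $G$ is discrete and $V=\{v_0\}$ works. Otherwise $G$ is dense, and we let $V$ consist of one point of $G$ strictly between $0$ and $v_0$.

The set $V^*=\{4/3,5/3\}\times V$ spans $\R^{d+1}$. We claim that the distance from each $(s,v)\in V^*$ to $\Lambda_N$ tends to $0$ as $N\to\infty$. Given $\tau>0$, compactness of the torus gives integers $q_1,\dots,q_L$ such that every element of $G$ is within $\tau$ of some $q_lt$ modulo $\Z^d$. Apply this to $\lfloor sN\rfloor t-v$. Then $n=\lfloor sN\rfloor-q_l$ satisfies $\|nt-v\|\le\tau$ and $|n/N-s|=O_\tau(1/N)$, which proves the claim.

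Let $\ell(x)$ be the last coordinate of $A^{-1}x$. This functional has norm between $1$ and $C$. Since $V^*$ spans, we have $|\ell|\ge2c_1$ at some point of $V^*$, where $c_1>0$ is independent of $N$. Replacing $u_{d+1}$ by $-u_{d+1}$ if necessary, we may take this value of $\ell$ to be positive. Hence there is a constant $r\in(0,c_1/2)$ such that, for all large $N$ and a suitable $x^*\in\Lambda_N$, every point $x=(x_0,y)$ of $B=x^*+A[-r,r]^{d+1}$ satisfies
\[
1<x_0<2,\qquad \operatorname{dist}(y,V)\le\rho,\qquad c_1\le\ell(x)\le C .
\]
By \eqref{eq:V}, the points of $B\cap\Lambda_N$ lie in $D$ and satisfy $\Phi(y)\ge c_0$ and $c_0/2\le|z(x)|\le1$.

Put $Q=1/\lambda_{d+1}$. The points of $B\cap\Lambda_N$ are
\[
x=a_1u_1+\dots+a_du_d+qu_{d+1},\qquad a_i\in I_i,\quad q\in I_{d+1},
\]
where $I_i$ consists of $2\lfloor r/\lambda_i\rfloor+1$ consecutive integers. Thus $\#I_i\ge r/\lambda_i\ge rQ$ and $\#(B\cap\Lambda_N)\ge cN$. Also $q=Q\ell(x)\in[c_1Q,CQ]$, and any two elements of $I_{d+1}$ differ by at most $2rQ<q$.

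\emph{Step 2: removing the points that cluster.}
Let $\beta_i(\eps)=\min\{1,\eps/\lambda_i\}$ and $\beta=\beta_1\cdots\beta_d$. Let $Q_0\ge1$ be a large constant. If $Q\le Q_0$, put $P=B\cap\Lambda_N$.

Suppose that $Q>Q_0$. Let $P_0$ be the set of points of $B\cap\Lambda_N$ with $\gcd(a_i,q)=1$ for each $i\le d$. Write $\theta(q)$ for the proportion of residues coprime to $q$. By inclusion and exclusion, $I_i$ contains $\theta(q)\#I_i+O(\sqrt q)$ integers coprime to $q$, because $q$ has at most $2\sqrt q$ divisors. The classical estimate $\sum_{q\le H}\theta(q)=6H/\pi^2+O(\log H)$ shows that the mean of $\theta$ over $I_{d+1}$ is $6/\pi^2+O(Q^{-1}\log Q)$. By Jensen's inequality, $P_0$ makes up a proportion at least $(6/\pi^2)^d-O(Q^{-1/2})$ of $B\cap\Lambda_N$. We fix $Q_0$ so that this is at least $2^{-d}$.

For a constant $\kappa\in(0,1)$, choose $\eps_*$ with $Q\beta(\eps_*)=\kappa$. Call a point of $P_0$ \emph{bad} if there is an integer $s$ with $1\le s\le2rQ$ and
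\[
\|sa_i/q\|\le\beta_i(\eps_*)\qquad(i=1,\dots,d).
\]
None of these distances is zero, since $s<q$ and $\gcd(a_i,q)=1$. Fix $s$ and $q$, and let $g=\gcd(s,q)$. As $a$ runs through the residues modulo $q$, the product $sa$ takes each multiple of $g$ exactly $g$ times. So at most $2q\beta_i(\eps_*)$ residues satisfy $0<\|sa/q\|\le\beta_i(\eps_*)$. As $q\le C\#I_i$, they account for a proportion at most $C\beta_i(\eps_*)$ of $I_i$.

Multiplying over $i$ and summing over $s$, we see that the bad points make up a proportion at most $CQ\beta(\eps_*)=C\kappa$ of $B\cap\Lambda_N$. Fix $\kappa$ so that this is at most $2^{-d-1}$, and let $P$ be $P_0$ without its bad points. In both cases $\#P\ge cN$.

\emph{Step 3: counting.}
Fix $x\in P$, with coordinates $(a,q)$. We count the $\tilde x\in P$, with coordinates $(\tilde a,\tilde q)$, such that $|z(\tilde x)-z(x)|\le2\eps$. We have
\[
\frac{x}{\ell(x)}=\frac{(1,z(x))}{\ell(1,z(x))},\qquad \ell(1,z(x))\ge \frac{c_1}2,
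\]
and likewise for $\tilde x$. Therefore $|\tilde x/\ell(\tilde x)-x/\ell(x)|\le C\eps$. The $i$-th coordinate of $A^{-1}x/\ell(x)$ is $Q\lambda_ia_i/q$, and $\tilde q\le CQ$. It follows that
\begin{equation}\label{eq:near}
|\tilde a_i-\tilde qa_i/q|\le C\eps/\lambda_i\qquad(i=1,\dots,d).
\end{equation}
For each $\tilde q$, this leaves at most $C\prod_{i\le d}\max\{1,\eps/\lambda_i\}$ choices of $\tilde a$.

We claim that at most $C(1+Q\beta(\eps))$ values of $\tilde q$ occur. This is clear if $Q\le Q_0$. Otherwise consider the points $\tilde qa/q$ of the torus $\R^d/\Z^d$. Since $x$ is not bad, a box with sides $\beta_i(\eps_*)$ contains $\tilde qa/q$ for at most one $\tilde q\in I_{d+1}$. By \eqref{eq:near}, the points that occur lie in one box with sides at most $C\beta_i(\eps)$. The ratios $\beta_i(\eps)/\beta_i(\eps_*)$ are either all at least $1$ or all at most $1$. So this box is covered by $C\max\{1,\beta(\eps)/\beta(\eps_*)\}$ boxes of the first kind, and the claim follows.

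The number of points $\tilde x$ is therefore at most
\[
C\bigl(1+Q\beta(\eps)\bigr)\prod_{i=1}^d\max\{1,\eps/\lambda_i\}
=\frac{C\,M(\eps)}{\lambda_1\cdots\lambda_{d+1}}\le\frac{CN}{K_N(\eps)} .
\]
Choosing $(n/N,nt-k)$ uniformly from $P$ now gives \eqref{eq:spread}.
\end{proof}

\section{Maximal Estimates for Stochastic Interpolation Neural Network Operators}
We begin with estimates in the mean square sense and then turn to almost sure convergence.

\begin{theorem}[Maximal inequality]\label{thm:max}
Let $X$ be a second-order field, $\eta\in\mathcal A(m)$ and $t\in\mathcal T$. For all integers $N\ge1$, $J\ge0$ and every nonempty $I\subset\{N,\dots,2N-1\}$,
\[
\Bigl\|\max_{n\in I}|\Sn(X,t)-X_t|\Bigr\|_2\le\sqrt{\#I\cdot\W(X,2^{-J}/N)}+C_d\sum_{j=0}^{J-1}\sqrt{K_N(2^{-j})\,\W(X,2^{-j}/N)} .
\]
The choice $I=\{N\}$, $J=0$ gives \eqref{eq:SS}.
\end{theorem}

\begin{proof}
Let $Z=z(\Lambda_N\cap D)\subset(-1,1)^d$ and $0<\eps\le1$. We first show that a subset of $Z$ whose points are more than $\eps$ apart has at most $CK_N(\eps)$ elements. Comparing volumes gives the bound $C\eps^{-d}$. For the other bound, choose a preimage in $\Lambda_N\cap D$ of each point. The map $z$ is $2$-Lipschitz on $D$, so the closed cubes of radius $\eps/4$ about these preimages are disjoint. They lie in $[-3,3]^{d+1}$ and contain $b_N(\eps/4)$ lattice points each. By \eqref{eq:basis} and $b_N(3)\le CN$, their number is at most $b_N(3)/b_N(\eps/4)\le CN/b_N(\eps)$.

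Put $Z_0=\{0\}$. For $j\ge1$, let $Z_j$ be a maximal subset of $Z$ whose points are more than $2^{-j}$ apart. For $j\ge0$, choose maps $p_j:Z\to Z_j$ with $|p_j(z)-z|\le2^{-j}$. Write $Y_z=X_{t-z/N}$ and $z_{n,k}=N(t-k/n)$, and set
\[
R_n=\sum_{k:\,|nt-k|<1}\Phi(nt-k)\bigl(Y_{z_{n,k}}-Y_{p_J(z_{n,k})}\bigr).
\]
The weights are nonnegative and sum to $1$. Hence $\E R_n^2\le\W(X,2^{-J}/N)$, and
\[
|\Sn(X,t)-X_t|\le|R_n|+\max_{z\in Z_J}|Y_z-Y_0|\le|R_n|+\sum_{j=0}^{J-1}\max_{z\in Z_{j+1}}|Y_z-Y_{p_j(z)}| .
\]
Take the maximum over $n\in I$ and then $L^2$ norms, bounding the square of each maximum by the sum of the squares. The result follows, because $\#Z_{j+1}\le CK_N(2^{-j})$ by (K1).
\end{proof}

We next construct a field that attains this bound on one block of indices. From now on, constants in lower bounds may depend on $d,t,\eta$ and, under ($\Psi_2$), on $\gamma$.

\begin{lemma}\label{lem:block}
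Assume \textnormal{(P)}, let $\psi$ be a majorant and let $N\ge N_0$. There is a nonnegative field $X^N\in\Hp$ such that $X^N_s=0$ unless $c/N\le|s-t|\le2/N$, and such that for every outcome
\[
\max_{N\le n<2N}\Sn(X^N,t)\ge c\sqrt{\Gamma_N}.
\]
\end{lemma}

\begin{proof}
Write $w=\sqrt\psi$, $J=J_N$, $k_j=\sqrt{K_N(2^{-j})}$ and $v_j=w(2^{-j}/N)$ for $0\le j\le J$. We first find $a_0,\dots,a_J\ge0$ with
\begin{equation}\label{eq:amp}
\sum_ja_j\min\{1,2^jh\}\le Cw(h/N)\quad(h>0),\qquad\quad \sqrt{\Gamma_N}=\sum_lk_lv_l\le C\sum_jk_ja_j .
\end{equation}

Under ($\Psi_1$), consider the broken line through $(0,0)$ and the points $(2^{-j},v_j)$, continued as a constant for $h\ge1$. It is concave and lies below $w(h/N)$. It equals $\sum_ja_j\min\{1,2^jh\}$, where $2^ja_j\ge0$ is the drop in its slope at $2^{-j}$. By (K4),
\[
\sum_lk_lv_l\le C\sum_ja_j\sum_l2^{l/2}\min\{1,2^{j-l}\}\le C\sum_j2^{j/2}a_j\le C\sum_jk_ja_j .
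\]

Under ($\Psi_2$), put $a_j=v_j-v_{j+1}$ for $j<J$ and $a_J=v_J$. In the first sum of \eqref{eq:amp}, the terms with $2^{-j}\le h$ add up to at most $w(h/N)$. Each other term is at most $w(h/N)(2^jh)^{1-\gamma/2}$, and these bounds form a geometric series. By (K3), $\sum_lk_lv_l=\sum_ja_j\sum_{l\le j}k_l\le C\sum_jk_ja_j$. This proves \eqref{eq:amp} in both cases.

Take $(n,k)$ and $\zeta$ from Lemma~\ref{lem:spread}, and a constant $c_2>0$ with $|\zeta|\ge2c_2$. Put $\Delta(z)=(1-|z|/c_2)_+$ and
\[
F_z=\sum_{j=0}^Jk_ja_j\,\Delta\bigl(2^j(z-\zeta)\bigr),\qquad z\in\R^d.
\]
Then $F_z\ge0$, and $F_z=0$ unless $c_2\le|z|\le2$. The difference $\Delta(2^j(z-\zeta))-\Delta(2^j(z'-\zeta))$ has absolute value at most $C\min\{1,2^j|z-z'|\}$. By \eqref{eq:spread}, it is nonzero with probability at most $Ck_j^{-2}$. So \eqref{eq:amp} gives
\[
\|F_z-F_{z'}\|_2\le C\sum_ja_j\min\{1,2^j|z-z'|\}\le Cw(|z-z'|/N).
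\]
Thus $X^N_s=cF_{N(t-s)}$ belongs to $\Hp$ when $c$ is small. At the random index $n$, nonnegativity gives
\[
\Sn(X^N,t)\ge c\,\Phi(nt-k)F_\zeta\ge c\sum_jk_ja_j\ge c\sqrt{\Gamma_N}.\qedhere
\]
\end{proof}

\begin{theorem}[Exact order of the maximal error]\label{thm:exact}
Let $\psi$ be a majorant and $\eta\in\mathcal A(m)$. For all $t\in\mathcal T$, $N\ge1$ and $X\in\Hp$,
\[
\E\sup_{n\ge N}|\Sn(X,t)-X_t|^2\le C_d\sum_{i=0}^\infty\Gamma_{2^iN}(\psi,t).
\]
If \textnormal{(P)} holds and $N\ge N_0$, then some $X\in\Hp$ satisfies
\[
\E\sup_{n\ge N}|\Sn(X,t)-X_t|^2\ge c\sum_{i=0}^\infty\Gamma_{2^iN}(\psi,t),
\]
whether the series converges or not.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:max} with $J=J_N$, together with (K2), gives
\begin{equation}\label{eq:blockupper}
\E\max_{N\le n<2N}|\Sn(X,t)-X_t|^2\le C_d\,\Gamma_N .
\end{equation}
Summing over the blocks $[2^iN,2^{i+1}N)$ proves the upper bound.

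For the lower bound, realize the fields $X^{2^iN}$ of Lemma~\ref{lem:block} on one probability space. Let $(E_i)_{i\ge0}$ be a family of events, independent of these fields, with $p_i=\PP(E_i)>0$. At each point $s$, at most $L$ of the variables $X_s^{2^iN}$ are not identically zero, where $L$ is a constant. Hence
\begin{equation}\label{eq:glue}
X_s=\frac1{2L}\sum_{i\ge0}p_i^{-1/2}\,\mathbf 1_{E_i}\,X^{2^iN}_s
\end{equation}
is well defined. An increment $X_s-X_u$ involves at most $2L$ terms of the sum, each of norm at most $\sqrt{\psi(|s-u|)}$, so $X\in\Hp$. Since $X_t=0$ and all terms are nonnegative,
\begin{equation}\label{eq:onE}
\max_{2^iN\le n<2^{i+1}N}|\Sn(X,t)-X_t|^2\ge c\,\Gamma_{2^iN}/p_i\qquad\text{on }E_i .
\end{equation}
Choose the $E_i$ disjoint and take expectations.
\end{proof}

The same construction, with independent events, settles almost sure convergence.

\begin{theorem}[Almost sure rates]\label{thm:as}
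Let $\psi$ be a majorant, and let $r_n>0$ satisfy $r_n\asymp r_N$ for $N\le n\le2N$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\sum_i\Gamma_{2^i}/r_{2^i}^2<\infty$, then $\Sn(X,t)-X_t=o(r_n)$ almost surely for every $X\in\Hp$.
\item[\textnormal{(ii)}] If the series diverges and \textnormal{(P)} holds, then some $X\in\Hp$ satisfies
\[
\limsup_{n\to\infty}|\Sn(X,t)-X_t|/r_n=\infty\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:blockupper}, the series $\sum_ir_{2^i}^{-2}\max_{2^i\le n<2^{i+1}}|\Sn(X,t)-X_t|^2$ has finite expectation. So its terms tend to zero almost surely.

(ii) Let $N\ge N_0$ be a power of $2$, and put $g_i=\Gamma_{2^iN}/r^2_{2^iN}$. Define
\begin{equation}\label{eq:dini}
p_i=\min\{g_i,1\}\Big/\sum_{l\le i}\min\{g_l,1\}.
\end{equation}
Since $\sum g_i=\infty$, we have $g_i/p_i\to\infty$, and $\sum p_i=\infty$ by the Abel--Dini theorem. Use \eqref{eq:glue} with independent events $E_i$ of these probabilities. By the Borel--Cantelli lemma, infinitely many of them occur almost surely, and \eqref{eq:onE} finishes the proof.
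\end{proof}

\begin{corollary}[Series test for strong convergence]\label{cor:test}
\leavevmode
\begin{enumerate}
\item[\textnormal{(i)}] If $\sum_n\W(X,n^{-1-1/d})<\infty$, then for each $t\in\mathcal T$, $\Sn(X,t)\to X_t$ almost surely.
\item[\textnormal{(ii)}] Let $\psi$ be a majorant with $\sum_n\psi(n^{-1-1/d})=\infty$. Suppose that \textnormal{(P)} holds and that $\sigma_N=N^{-1/d}$ for all large $N$. Then $\Sn(X,t)$ is almost surely unbounded for some $X\in\Hp$. The condition on $\sigma_N$ holds for every $t$ if $d=1$, and for almost every $t$ if $d\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) As $\W$ is monotone, the hypothesis is equivalent to $\sum_l2^{ld/(d+1)}\W(X,2^{-l})<\infty$. Apply Theorem~\ref{thm:max} with $N=2^i$ and $J=\lceil i/d\rceil$. Using $K_N(\eps)\le\eps^{-d}$ and the Cauchy--Schwarz inequality, we get
\[
\E\max_{2^i\le n<2^{i+1}}|\Sn(X,t)-X_t|^2\le C\sum_{j=0}^J2^{jd+(J-j)/4}\,\W(X,2^{-i-j}).
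\]
Put $l=i+j$ and $e=J-j$. The pair $(l,e)$ determines $(i,j)$, since $l+e=i+\lceil i/d\rceil$. Moreover,
\[
jd=\frac{d}{d+1}\,l-\frac{d^2}{d+1}\,e+O(1)\le\frac{d}{d+1}\,l-\frac e2+O(1).
\]
So the sum of these expectations over $i$ is at most $C\sum_{l,e\ge0}2^{-e/4}2^{ld/(d+1)}\W(X,2^{-l})<\infty$. Almost sure convergence follows.

(ii) The last term in \eqref{eq:Gamma} gives $\Gamma_N\ge cN\psi(N^{-1-1/d})$ for large $N$. By Cauchy condensation, $\sum_i\Gamma_{2^i}=\infty$, and Theorem~\ref{thm:as} applies with $r_n=1$.

For $d=1$, the last assertion is in (K4). Let $d\ge2$. If $\mu_N<N^{-1/d}$, then some positive integer $q<N^{1-1/d}$ has $\|qt\|<N^{-1/d}<q^{-1/(d-1)}$. Since $\sum q^{-d/(d-1)}<\infty$, for almost every $t$ only finitely many $q$ satisfy $\|qt\|<q^{-1/(d-1)}$. If $t\notin\mathbb Q^d$, each of them serves only finitely many $N$.
\end{proof}

The fields constructed so far depend on $t$. On the line, one process works for all points.

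\begin{theorem}[Divergence at every point]\label{thm:stat}
Let $\psi$ be a majorant satisfying \textnormal{($\Psi_1$)} and $\sum_n\psi(n^{-2})=\infty$. There is a strictly stationary process $X\in\Hp$ such that, for every $\eta\in\mathcal A(m)$ and every $t\in(0,1)$,
\[
\limsup_{n\to\infty}\Sn(X,t)=\infty\quad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
Interpolate $w=\sqrt\psi$ linearly at the points $4^{-l}$, $l\ge0$. As in Lemma~\ref{lem:block}, this gives numbers $a_i\ge0$ with $\sum_{i\ge0}a_i\min\{1,4^ih\}\le w(h)$, and equality holds at those points. Therefore
\[
2^{l/2}w(4^{-l})\le\sum_i2^{-|l-i|/2}\,2^{i/2}a_i .
\]
By Cauchy condensation, the left side is not square summable in $l$. By Young's inequality, the numbers $g_i=2^ia_i^2$ therefore have infinite sum. Discard the indices with $a_i=0$, and define $p_i$ by \eqref{eq:dini}.

Let $f_i(s)=\bigl(1-4^i\operatorname{dist}(s,2^{2-i}\Z)\bigr)_+$. Take variables $U_i$ uniform on $[0,2^{2-i}]$ and events $E_i$ of probability $p_i$, all independent, and set
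\[
X_s=\sum_i(g_i/p_i)^{1/2}\,\mathbf 1_{E_i}\,f_i(s-U_i).
\]
We have $\PP(f_i(s-U_i)\ne0)=2^{-i-1}$. So the $i$-th term has norm at most $a_i$, and its increments over a distance $h$ have norm at most $a_i\min\{1,4^ih\}$. Hence, for each $s$, the series converges in $L^2$ and almost surely, and $X\in\Hp$. The terms are independent and strictly stationary, so $X$ is strictly stationary.

Fix $t$ and $\eta$, and let $N=2^i\ge N_0$. By \eqref{eq:spread} and (K2), $\zeta$ takes each value with probability at most $C/N$. So there are at least $cN$ distinct fractions $k/n$ with $N\le n<2N$ and $\phi(nt-k)\ge c$. They lie within $1/N$ of $t$ and are more than $1/(4N^2)$ apart. The intervals of radius $1/(8N^2)$ about them are thus disjoint modulo $4/N$, and their total length is at least $c/N$.

Let $E_i'$ be the event that $U_i$ falls in one of these intervals modulo $4/N$. Then $\PP(E_i')\ge c$, and on $E_i\cap E_i'$,
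\[
\max_{N\le n<2N}\Sn(X,t)\ge c\,(g_i/p_i)^{1/2}.
\]
The events $E_i\cap E_i'$ are independent and their probabilities have infinite sum. Since $g_i/p_i\to\infty$, the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Application to H\"older Classes}
We now evaluate the estimates for $\psi(h)=h^\alpha$ and write $\mathcal H^\alpha$ for the corresponding class. For a single grid, \eqref{eq:SS} gives a mean square error of at most $n^{-\alpha}$; see \cite[Corollary 3.7]{SS}.

\subsection{Processes on an Interval}

\begin{corollary}[Maximal rates under a H\"older condition]\label{cor:holder}
Let $d=1$, $\eta\in\mathcal A(m)$ and $t\in(0,1)$. For large $N$,
\[
\sup_{X\in\mathcal H^\alpha}\E\sup_{n\ge N}|\Sn(X,t)-X_t|^2\asymp R_\alpha(N):=
\begin{cases}
\infty,&0<\alpha\le\frac12,\\
N^{1-2\alpha},&\frac12<\alpha<1,\\
N^{-1}\log^2N,&\alpha=1,\\
N^{-\alpha},&1<\alpha\le2.
\end{cases}
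\]
For $1/2<\alpha\le2$, the relation $|\Sn(X,t)-X_t|^2=o\bigl(R_\alpha(n)\log^\theta n\bigr)$ holds almost surely for all $X\in\mathcal H^\alpha$ if and only if $\theta>1$.
\end{corollary}

\begin{proof}
By (K4), $\sqrt{\Gamma_N}\asymp N^{-\alpha/2}\sum_{j=0}^{J_N}2^{j(1-\alpha)/2}$ with $2^{J_N}\asymp N$. So $\Gamma_N$ has order $N^{1-2\alpha}$ for $\alpha<1$, order $N^{-1}\log^2N$ for $\alpha=1$, and order $N^{-\alpha}$ for $\alpha>1$. Apply Theorems~\ref{thm:exact} and~\ref{thm:as}.
\end{proof}

Thus the rate in \eqref{eq:SS} survives the supremum over $n$ exactly when $\alpha>1$. The factor $\log^2N$ at $\alpha=1$ is the one familiar from the Rademacher--Menshov inequality.

\subsection{Random Fields}
Let $\widehat\nu(t)\in[0,\infty]$ be the supremum of the numbers $\nu\ge0$ such that, for every large $H$, there is an integer $q$ with $1\le q\le H$ and $\|qt\|\le H^{-\nu}$.

\begin{theorem}[Critical exponent at a point]\label{thm:crit}
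Assume \textnormal{(P)} and let $0<\alpha<1$. Then $\Sn(X,t)\to X_t$ almost surely for all $X\in\mathcal H^\alpha$ if and only if $\sum_n(\sigma_n/n)^\alpha<\infty$. This holds for $\alpha>\alpha_c(t)$ and fails for $\alpha<\alpha_c(t)$, where
\[
\alpha_c(t)=\min\Bigl\{\frac d{d+1},\ \frac{1+\widehat\nu(t)}{1+2\widehat\nu(t)}\Bigr\}.
\]
The second fraction is read as $1/2$ if $\widehat\nu(t)=\infty$.
\end{theorem}

\begin{proof}
By (K3) and $\alpha<1$, the sum in \eqref{eq:Gamma} is comparable to its last term. So $\Gamma_N\asymp N(\sigma_N/N)^\alpha$ by (K2). Since $\sigma_n$ is non-increasing, the criterion follows from Theorem~\ref{thm:as} and Cauchy condensation.

For $0\le\theta<1$, the inequality $\mu_N\le N^{-\theta}$ says that some positive integer $q\le H=N^{1-\theta}$ has $\|qt\|\le H^{-\theta/(1-\theta)}$. Passing from integer to real $N$ changes $\mu_N$ by a factor at most $2$. Hence
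\[
\chi:=\liminf_{N\to\infty}\frac{\log(1/\sigma_N)}{\log N}=\max\Bigl\{\frac1d,\ \frac{\widehat\nu(t)}{1+\widehat\nu(t)}\Bigr\}.
\]
If $\alpha(1+\chi)>1$, the series converges. If $\alpha(1+\chi)<1$, then $n(\sigma_n/n)^\alpha$ does not tend to zero, and the series diverges because its terms are monotone. Finally, $1/(1+\chi)=\alpha_c(t)$.
\end{proof}

\begin{remark}
The exponent $\alpha_c$ equals $1/2$ at rational points and $d/(d+1)$ at almost every point. For $d\ge2$ and irrational $\tau\in(0,1)$, the point $(\tau,\dots,\tau)$ has $\widehat\nu=1$, so $\alpha_c=2/3$ there.

Irrational exponents also occur. Let $\xi=[0;1,2,1,1,2,\dots]$ be the continued fraction built on the Fibonacci word. By Roy \cite{Ro} and Davenport and Schmidt \cite{DS}, $\widehat\nu(\xi,\xi^2)=(\sqrt5-1)/2$. So $\alpha_c(\xi,\xi,\xi^2)=(5+\sqrt5)/10$ in dimension three.
\end{remark}

\begin{remark}
For $d\ge2$, some condition on $\eta$ such as the one in (P) is needed. If $\eta$ takes only the values $0$ and $1$, then at $t=(\tau,\dots,\tau)$ the operators use only nodes on the diagonal. The critical exponent there is then $1/2$, even for irrational $\tau$.
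\end{remark}

\section{Conclusion}
The mean square estimate \eqref{eq:SS} is the one-grid case of a maximal inequality. On an interval, that inequality has the exact order for every modulus, every $\eta\in\mathcal A(m)$ and every interior point, and almost sure convergence on $\Hp$ is equivalent to $\sum_n\psi(n^{-2})<\infty$. For random fields, the answer depends on how well the point can be approximated by rational vectors.

These are worst-case statements over $\Hp$, and particular processes may converge faster. For $d\ge2$, our lower bounds do not cover the Lipschitz endpoint $\psi(h)=h^2$, and we have not determined the exact order of the maximal error there.

\end{document}
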